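# The Price of Non-Proportional Hazards in Learning from Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a bounded risk from right-censored data when only the censoring time is modeled. Censoring is conditionally independent and follows a Cox model with $d$ covariates, whose time-varying coefficients lie within distance $\eta$ of a constant. Under boundedness and positivity conditions, we give an estimator with a non-asymptotic exponential bound at the rate $n^{-1/2}+\eta\sqrt{d/n}+d/n$, up to logarithms. When $d$ lies between a fixed power of $n$ and $n$, this rate is minimax for the worst covariate set, again up to logarithms. We also find the minimax rate, up to logarithms, for every bounded class of time-varying relative risks that is closed under products.

**Keywords:** Cox model; non-proportional hazards; exponential bound; minimax risk; balancing weights

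## 1. Introduction

The Cox model writes the hazard of a subject with covariates $Z$ as a baseline hazard times the relative risk $e^{\beta'Z}$. In statistical learning it often has a supporting role. One wants the risk $\theta=Ef(Z,T)$ of a prediction rule without modeling the failure time $T$, so the Cox model is placed on the censoring time. The fitted censoring survival function $\hat G$ then supplies weights $1/\hat G$ (Robins and Rotnitzky, 1992; Goldberg and Kosorok, 2017). Some restriction on the censoring is unavoidable (Robins and Ritov, 1997).

With this application in mind, Goldberg and Kosorok (2012) gave an asymptotic exponential bound for $\sqrt n\|\hat G-G_P\|_\infty$, where $G_P$ is the limit of $\hat G$. They did not require proportional hazards. The weights, however, are correct only if $G_P$ is the true survival function $G$, and the gap $G_P-G$ does not shrink with $n$. This leaves open how well one can learn when proportional hazards fails for the censoring time.

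In this work we answer that question for coefficients $\beta_t$ that vary with time in an arbitrary measurable way. Let $\eta$ bound their distance from a constant. Assume that the log relative risks and the cumulative baseline hazard are bounded, and that every subject reaches the end of the study with probability bounded below. Theorem 3.2 gives an estimator such that, for all $n\ge3$ and $\varepsilon>0$,
$$P\left(|\hat\theta-\theta|>C_1\left\{\eta\sqrt{\frac{d\log n}{n}}+\frac{d\log n}{n}\right\}+\varepsilon\right)\le2e^{-n\varepsilon^2/C_1}.\tag{1}$$
The constant $C_1$ depends only on those three bounds. No smoothness or eigenvalue condition is needed. If $n^a\le d\le n$ for a fixed $a>0$, then for the worst covariate set none of the terms can be improved by more than logarithmic factors.

Thus a violation of size $\eta$ costs $\eta\sqrt{d/n}$. With proportional hazards, the root-$n$ rate persists until $d$ is about $\sqrt n$. With a fixed violation, it is lost as soon as $d$ grows like a power of $n$, although consistency survives while $d\log n=o(n)$. The reason is that rapidly changing coefficients imitate any mixture of Cox relative risks. Theorem 3.4 makes this general: for any bounded class of relative risks closed under products, the minimax rate is determined, up to logarithms, by the cubes in its convex hull. Our bounds concern the risk itself. They are not bounds on $\hat G-G_P$, and our estimator does not use the weights $1/\hat G$.

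Non-asymptotic learning bounds with kernel weights were proved by Ausset et al. (2022), under smoothness assumptions on the observed-data distribution. When selection occurs at a single time, the estimation error of one correct nuisance model is known to enter only at second order. See Wang and Shah (2024) for sparse logistic propensities and Gu et al. (2026) for general regression classes. The term $d/n$ in (1) is the analogue of those results. To our knowledge, the middle term and Theorem 3.4 are new.

Our estimator builds on balancing weights (Hirshberg and Wager, 2021). Its iteration resembles the redistribution algorithm of Efron (1967) and the higher-order corrections of Robins et al. (2008). We use a linear variant of the offset complexity of Liang et al. (2015). The lower bound adapts the moment matching of Wu and Yang (2016) and Zeng et al. (2024), who obtained the bound $d/(n\log n)$ for treatment effects with $d$ categories. Shattering also appears in the lower bounds of Mou et al. (2022).

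Section 2 sets up notation. Section 3 defines the estimator and states the results, and Section 4 contains the proofs.

## 2. Preliminaries

We observe $n\ge3$ independent copies of $(Z,U,\delta)$, where $Z\in\mathcal Z$ is a baseline covariate, $U=T\wedge C$ and $\delta=1_{\{T\le C\}}$. Failure times are truncated at the end of the study, so $0<T\le\tau$. Throughout, $T$ and $C$ are independent given $Z$. The function $G(t|z)=P(C>t|Z=z)$ is continuous on $[0,\tau]$, with $G(0|z)=1$ and $G(\tau|z)\ge K$ for a known $K\in(0,1)$.

Put $w(t,z)=1/G(t|z)$, $Y(t)=1_{\{U\ge t\}}$ and $N(t)=1_{\{U\le t,\delta=0\}}$. The censoring process $N$ has compensator $\int Y\,dw/w$ (Fleming and Harrington, 1991). For a loss $f$ with values in $[0,1]$, the target is
$$\theta=\theta_f=Ef(Z,T)=P[\delta f(Z,U)w(U,Z)].$$

For a class $\mathcal G$ of functions from $\mathcal Z$ to $[-1,1]$, let $\operatorname{aconv}\mathcal G$ consist of the measurable functions that, on each finite set, are limits of sums $\sum\lambda_ig_i$ with $g_i\in\mathcal G$ and $\sum|\lambda_i|\le1$. It contains all mixtures of its members. We assume that every class has a countable pointwise dense subclass. Suprema over samples may be restricted to that subclass and are measurable.

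Let $\zeta_1,\zeta_2,\dots$ be independent random signs. For $\mathcal K=\operatorname{aconv}\mathcal G$, define
$$\Omega_m(\mathcal K)=E\max_{I\subset\{1,\dots,m\}}E_\zeta\sup_{g\in\mathcal K}\sum_{i\in I}\left(\zeta_i-\frac K{12}\right)|g(Z_i)|.$$
This is nondecreasing in $m$. Dropping the offset and using the contraction principle gives
$$\Omega_m(\mathcal K)\le E\sup_{g\in\mathcal G}\Big|\sum_{i\le m}\zeta_ig(Z_i)\Big|.\tag{2}$$

We write $\lesssim$ for an inequality up to a factor depending only on the constants of the statement being proved. We use two standard consequences of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). Let $\varphi_1,\dots,\varphi_J$ be bounded by a constant, and let $\mathbb P_n$ be the empirical measure.

**(B1)** If $P\varphi_j^2\lesssim P\varphi_j$ for all $j$, then with probability at least $1-2e^{-x}$, all $j$ satisfy $|(\mathbb P_n-P)\varphi_j|-P\varphi_j/2\lesssim(\log J+x)/n$.

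**(B2)** If $P\varphi_j^2\le\sigma^2$ for all $j$, then $E\max_j|\sum_{i\le n}\zeta_i\varphi_j(Z_i)|\lesssim\sigma\sqrt{n\log2J}+\log2J$.

## 3. Main Results

We first define the estimator, given a class $\mathcal K=\operatorname{aconv}\mathcal G$. Let $\rho=1-K/2$, and let $J$ be the least integer with $\rho^J\le1/n$. Take disjoint blocks of observations of sizes
$$n_k=\lfloor(1-\sqrt\rho)\rho^{k/2}n\rfloor,\qquad k=0,\dots,J,$$
with empirical measures $\mathbb P^{(k)}$. Let $M_0=1$ and $M_k=2\rho^{k-1}$ for $k\ge1$.

Each subject receives a score $a_i$. In block $0$, set $a_i=\delta_if(Z_i,U_i)$. In block $k\ge1$, for each $t$, choose numbers $h_i(t)\in[-M_k,M_k]$ to minimize the imbalance
$$\Delta_k(t)=\sup_{g\in\mathcal K}\left|\mathbb P^{(k-1)}[aY(t)g(Z)]-\mathbb P^{(k)}[h(t)Y(t)g(Z)]\right|.$$
Among the minimizers take the one of least Euclidean norm, and set $a_i=(1-\delta_i)h_i(U_i)$. Finally, let
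$$\hat\theta=\sum_{k=0}^J\mathbb P^{(k)}a,$$
truncated to $[0,1]$. If some block is empty, which happens only for $n$ below a constant depending on $K$, put $\hat\theta=0$.

### Lemma 3.1

*Suppose that*
$$w(t,z)=1+\int_0^t\{g_s(z)+e_s(z)\}\,dB(s),$$
*where $B$ is continuous and nondecreasing, $B(0)=0$, $B(\tau)\le b$, $g_s\in\mathcal K$ and $|e_s|\le1$. Then for every $x>0$, with probability at least $1-5e^{-x}$,*
$$|\hat\theta-\theta|\lesssim\sqrt{\frac{1+x}n}+\frac{\Omega_n(\mathcal K)}n+\int_0^\tau P|e_s|\,dB(s).$$
*The implied constant depends only on $K$ and $b$.*

We now turn to the Cox model. Fix $\mathcal Z\subset\mathbb R^d$, constants $R,L>0$ and $0<K_0\le1/4$, and a number $0\le\eta\le R\sqrt L$. Let $\mathcal P(\mathcal Z,\eta)$ be the set of distributions that satisfy the following.

**(C1)** The censoring hazard is $e^{\beta_t'z}d\Lambda(t)$, where $\Lambda$ is continuous and $\Lambda(\tau)\le L$.

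**(C2)** The map $t\mapsto\beta_t$ is measurable, and $|\beta_t'z|\le R$ for all $t$ and all $z\in\mathcal Z$.

**(C3)** Some $\bar\beta$ with $|\bar\beta'z|\le R$ on $\mathcal Z$ satisfies $\int_0^\tau\operatorname{Var}\{(\beta_t-\bar\beta)'Z\}\,d\Lambda(t)\le\eta^2$.

**(C4)** $P(T=\tau|Z)\ge K_0$.

The case $\eta=0$ is proportional hazards. For $\eta=R\sqrt L$, condition (C3) is no restriction. Apart from (C4), the law of $T$ given $Z$ is arbitrary.

### Theorem 3.2

*(i) For every $\mathcal Z$, $\eta$ and $f$, there is an estimator that satisfies (1) for all $P\in\mathcal P(\mathcal Z,\eta)$ and all $\varepsilon>0$. The constant $C_1$ depends only on $R$, $L$ and $K_0$.*

*(ii) Let $\theta=P(T>\tau/2)$, and suppose that $n^a\le d\le n$ with $a>0$. For every $\eta$ there is a set $\mathcal Z\subset\{0,1\}^d$ such that*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P(\mathcal Z,\eta)}E|\hat\theta-\theta|\ge c_1\left\{\frac1{\sqrt n}+\frac1{\log^2n}\left(\eta\sqrt{\frac dn}+\frac dn\right)\right\},\tag{3}$$
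*where $c_1>0$ depends only on $R$, $L$ and $a$.*

The estimator in (i) uses $\mathcal Z$, $R$, $L$ and the upper bound $\eta$. We make no claim about its computing time. The theorem translates directly into a statement about learning.

### Corollary 3.3

*Assume (C1)–(C4). Let $\mathcal F$ be a finite set of losses with values in $[0,1]$, and let $\hat f$ minimize $\hat\theta_f$ over $\mathcal F$. With probability at least $1-e^{-x}$,*
$$\theta_{\hat f}-\min_{f\in\mathcal F}\theta_f\lesssim\sqrt{\frac{\log(2|\mathcal F|)+x}n}+\eta\sqrt{\frac{d\log n}n}+\frac{d\log n}n.$$
*In the setting of Theorem 3.2(ii), the right side of (3) also bounds from below the minimax expected excess risk of choosing between the two losses $1_{\{T>\tau/2\}}$ and $1_{\{T\le\tau/2\}}$.*

Next we replace the log-linear relative risks by a general class $\mathcal R$ of functions from $\mathcal Z$ to $[0,1]$, with $0\in\mathcal R$. Let $\mathcal P(\mathcal R)$ contain all distributions whose censoring hazard is $r_t(z)d\Lambda(t)$, with $r_t\in\mathcal R$ jointly measurable, $\Lambda$ continuous and $\Lambda(\tau)\le L$. The law of $(Z,T)$ is unrestricted.

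Let $D_n(\mathcal R)$ be the supremum of $m\gamma$ over all $m\le n$ and $\gamma\ge0$ such that the restriction of $\operatorname{conv}\mathcal R$ to some $m$ points contains a translate of $[-\gamma,\gamma]^m$. We need closure under products, up to a constant.

**(C5)** There is a $\kappa$ such that $rr'\in\kappa\operatorname{aconv}\mathcal R$ for all $r,r'\in\mathcal R$.

### Theorem 3.4

*Assume (C5), and let $\mathcal K=\operatorname{aconv}\mathcal R$. For all $f$, all $P\in\mathcal P(\mathcal R)$ and all $\varepsilon>0$,*
$$P\left(|\hat\theta-\theta|>C_2\frac{D_n(\mathcal R)\log^4n}n+\varepsilon\right)\le2e^{-n\varepsilon^2/C_2}.$$
*Conversely, for $\theta=P(T>\tau/2)$,*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P(\mathcal R)}E|\hat\theta-\theta|\ge c_2\left\{\frac1{\sqrt n}+\frac{D_n(\mathcal R)}{n\log^2n}\right\}.$$
*The positive constants depend only on $L$ and $\kappa$.*

The two bounds match, up to logarithms, for each class and each sample size. For example, let $\mathcal Z$ consist of $m\le n$ strata, each a copy of $[0,1]$, and let $\mathcal R$ contain the functions that are nondecreasing within strata. A cube on $j$ points of one stratum has $2j\gamma\le1$, so $D_n=m/2$. The rate is therefore $n^{-1/2}+m/n$, although the Rademacher average of $\mathcal R$ can be as large as $\sqrt{m/n}$.

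## 4. Proofs

### Proof of Lemma 3.1

We may assume that $x\le n$ and that no block is empty. Then $n_k\gtrsim\rho^{k/2}n$.

*Step 1: a telescoping identity.* Let $W_k=\mathbb P^{(k)}[a\,w(U,Z)]$. Since $w(U,Z)=1+\int Y\,dw$,
$$W_{k-1}=\mathbb P^{(k-1)}a+\mathbb P^{(k-1)}\int aY\,dw.$$
For $k\ge1$, the definition of the scores also gives
$$W_k=\mathbb P^{(k)}\int hw\,dN=\mathbb P^{(k)}\int hY\,dw+\xi_k,\qquad \xi_k=\mathbb P^{(k)}\int hw\left(dN-Y\frac{dw}w\right).$$
Subtract the second display from the first and sum over $k=1,\dots,J$. Since $|W_J-\mathbb P^{(J)}a|\le M_J/K$, we get
$$|\hat\theta-\theta|\le|W_0-\theta|+\Big|\sum_{k\ge1}\xi_k\Big|+\sum_{k\ge1}\int\Delta_k\,dB+2\sum_{k\ge0}M_k\int\mathbb P^{(k)}|e_t|\,dB+\frac{M_J}K.\tag{4}$$
The last term is $\lesssim1/n$. By Hoeffding's inequality, the first is $\lesssim\sqrt{x/n}$ outside an event of probability $2e^{-x}$.

*Step 2: the martingale terms.* Condition on the earlier blocks and on the covariates of block $k$. Then $h(t)$ depends only on the left-continuous at-risk processes, so it is predictable. Hence $\xi_k$ is the terminal value of a counting process martingale. Its integrands are bounded by $b_k=M_k/(Kn_k)\lesssim\rho^{k/2}/n$, and its counting processes have total compensator at most $n_k\log(1/K)$.

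For $|\lambda|b_k\le1$, the exponential supermartingale bounds the conditional mean of $e^{\lambda\xi_k}$ by $\exp\{\lambda^2b_k^2n_k\log(1/K)\}$. Also $\sum_kb_k^2n_k\lesssim1/n$. Conditioning block by block and applying Chernoff's bound gives $|\sum_k\xi_k|\lesssim\sqrt{x/n}$ outside an event of probability $2e^{-x}$.

*Step 3: the imbalance.* The restriction of $\mathcal K$ to the sample is compact, convex and symmetric. By the minimax theorem,
$$\Delta_k(t)=\sup_{g\in\mathcal K}\left\{\mathbb P^{(k-1)}[aY(t)g]-M_k\mathbb P^{(k)}[Y(t)|g|]\right\}.$$
Therefore $\Delta_k(t)\le X_k(t)$, where
$$X_1(t)=\sup_g\left\{\mathbb P^{(0)}[Y(t)|g|]-2\mathbb P^{(1)}[Y(t)|g|]\right\},$$
$$X_k(t)=M_{k-1}\sup_g\left\{\mathbb P^{(k-1)}[(1-\delta)Y(t)|g|]-\rho\,\mathbb P^{(k)}[Y(t)|g|]\right\},\qquad k\ge2.$$

Let $\alpha=K/4$ and $\psi=\iota|g(Z)|$, where $\iota$ is $Y(t)$ or $(1-\delta)Y(t)$. For two independent samples of size $m$,
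$$\mathbb P_m\psi-(1+\alpha)\mathbb P_m'\psi=\left(1+\tfrac\alpha2\right)(\mathbb P_m-\mathbb P_m')\psi-\tfrac\alpha2(\mathbb P_m+\mathbb P_m')\psi,$$
$$(1-\alpha)\mathbb P_m'\psi-\mathbb P_m\psi=\left(1-\tfrac\alpha2\right)(\mathbb P_m'-\mathbb P_m)\psi-\tfrac\alpha2(\mathbb P_m+\mathbb P_m')\psi.$$
Jensen's inequality and symmetrization now show that both
$$E\sup_g\{\mathbb P_m\psi-(1+\alpha)P\psi\}\quad\text{and}\quad E\sup_g\{(1-\alpha)P\psi-\mathbb P_m\psi\}$$
are at most $3\Omega_m(\mathcal K)/m$.

Given $Z$ and $T$, a subject at risk at time $t$ is later censored with probability $1-G(T|Z)/G(t|Z)\le1-K$. Thus
$$P[(1-\delta)Y(t)|g|]\le(1-K)P[Y(t)|g|].$$
Moreover, $(1+\alpha)(1-K)\le\rho(1-\alpha)$ and $1+\alpha\le2(1-\alpha)$. When we add and subtract the population terms in $X_k$, their net contribution is therefore nonpositive. It follows that
$$EX_k(t)\lesssim\rho^k\Omega_n/n_k\lesssim\rho^{k/2}\Omega_n/n.$$

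Let $X$ be the sum of the third and fourth terms of (4), with $X_k$ in place of $\Delta_k$. Then $EX\lesssim\Omega_n/n+\int P|e_t|\,dB$. Changing one observation in block $k$ changes $X$ by $\lesssim\rho^{k/2}/n$. McDiarmid's inequality gives $X-EX\lesssim\sqrt{x/n}$ outside an event of probability $e^{-x}$. ∎

### Proof of Theorem 3.2(i)

Put $H=d\log n$ and $K=\exp(-Le^R)$. We may assume that $H\le n$ and that $n$ exceeds a constant. Let $\mathcal V_R$ be the set of affine functions bounded by $R$ on $\mathcal Z$. It is a ball in a normed space of dimension at most $d+1$. Hence $\mathcal V_R$ and $\mathcal V_{4R}$ have uniform $1/n$-nets of log-cardinality $\lesssim H$.

Reserve half of the data as a pilot sample. Write $\|\cdot\|$ for the $L_2(P)$ norm and $\|\cdot\|_*$ for the empirical $L_2$ norm of the pilot. Fix $x>0$ and set
$$v_t(z)=\beta_t'z,\qquad\sigma^2=\eta^2+H/n,\qquad\sigma_x^2=\max(\sigma^2,x/n).$$

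*Step 1: a pilot fit.* Arrange the pilot in disjoint pairs. In a pair, let $I$ indicate that the first exit is a censoring, and let $V$ indicate that the first exit is that of subject 1. Define
$$p_v=\frac{e^{v(Z_1)}}{e^{v(Z_1)}+e^{v(Z_2)}}.$$
Let $\hat v$ minimize the average of $I(V-p_v)^2$ over the net of $\mathcal V_R$.

Given the covariates, $I=1$, and the first exit time $t$, the mean of $V$ is $p_*=p_{v_t}$. So the excess loss $I(V-p_v)^2-I(V-p_*)^2$ has mean
$$\mathcal E(v)=E\int Y_1Y_2\left(e^{v_t(Z_1)}+e^{v_t(Z_2)}\right)(p_v-p_{v_t})^2\,d\Lambda(t)$$
and second moment at most $4\mathcal E(v)$. We have $P(Y(t)=1|Z)\ge K_0K$, and the derivative of the logistic function is bounded above and below on $[-2R,2R]$. Hence $\mathcal E(v)$ is within constant factors of $\int\operatorname{Var}(v-v_t)\,d\Lambda$. By (C3), its minimum over the net is $\lesssim\sigma^2$. Applying (B1) at level $n\sigma_x^2$ gives $\mathcal E(\hat v)\lesssim\sigma_x^2$ with probability at least $1-2e^{-x}$.

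Put $c_t=P(v_t-\hat v)$, $u_t=v_t-\hat v-c_t$ and $d\tilde\Lambda=e^{c_t}d\Lambda$. Then $u_t\in\mathcal V_{4R}$, $\tilde\Lambda(\tau)\lesssim1$, and the censoring hazard is $e^{\hat v+u_t}d\tilde\Lambda(t)$. Apply (B1) also to $u^2$, for $u$ in the net of $\mathcal V_{4R}$. With probability at least $1-4e^{-x}$, for all $u\in\mathcal V_{4R}$,
$$\int\|u_t\|^2d\tilde\Lambda\lesssim\sigma_x^2,\qquad\|u\|\lesssim\|u\|_*+\sigma_x,\qquad\|u\|_*\lesssim\|u\|+\sigma_x.\tag{5}$$
From now on, condition on a pilot for which (5) holds.

*Step 2: the class to be balanced.* For integers $j\ge1$ and $u\in\mathcal V_{4R}$, define
$$F_j=e^{j(\hat v-R)},\qquad A_{j,u}=j^{-1}e^{j(\hat v-5R)}(e^{ju}-1),\qquad\omega(u)=\frac\sigma{\sigma+\|u\|_*}.$$
Pointwise, $A_{j,u}$ is 1-Lipschitz in $u$, and $|A_{j,u}|\le\min(1,|u|)$. Let
$$\mathcal K=\operatorname{aconv}\left\{2^{-j}F_j,\ 2^{-j}\omega(u)A_{j,u}:\ j\ge1,\ u\in\mathcal V_{4R}\right\}.$$
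This class does not depend on $x$. We compute $\hat\theta$ from the second half of the data, using $\mathcal K$.

For fixed $j$, the functions $\omega(u)A_{j,u}$ form a subset of a Lipschitz image of $[0,1]\times\mathcal V_{4R}$. So they have a uniform $1/n$-net of log-cardinality $\lesssim H$. By (5), their $L_2(P)$ norms are $\lesssim\sigma_x$. Using (2) and (B2), and summing over $j$, we obtain
$$\Omega_n(\mathcal K)/n\lesssim n^{-1/2}+\sigma_x\sqrt{H/n}.\tag{6}$$

*Step 3: representing $w$.* Expanding the exponential in $w$ gives
$$\frac{dw}{d\tilde\Lambda}(t)=\sum_{j\ge1}\frac1{(j-1)!}\int_{[0,t]^{j-1}}e^{j\hat v+j\bar u}\,d\tilde\Lambda(t_2)\cdots d\tilde\Lambda(t_j),\tag{7}$$
where $\bar u=(u_t+u_{t_2}+\dots+u_{t_j})/j\in\mathcal V_{4R}$. The integrand splits as
$$e^{j\hat v+j\bar u}=e^{jR}F_j+je^{5jR}A_{j,\bar u}.\tag{8}$$

Suppose first that $x\le n\sigma^2$, so that $\sigma_x=\sigma$. By (8), the integrand lies in $C_3^j(1+\|\bar u\|_*/\sigma)\mathcal K$ for a constant $C_3$. By (5) and the Cauchy–Schwarz inequality, $\int\|u_t\|_*d\tilde\Lambda\lesssim\sigma$. The factorials make the series converge, so (7) lies in $\kappa_t\mathcal K$, where
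$$\kappa_t=C_4(1+\|u_t\|_*/\sigma),\qquad\int\kappa_t\,d\tilde\Lambda\lesssim1.$$
Lemma 3.1 therefore applies with $dB=\kappa_td\tilde\Lambda$ and $e_t=0$.

Suppose next that $x>n\sigma^2$, so that $\sigma_x=\sqrt{x/n}$. Take $dB=C_5d\tilde\Lambda$ with $C_5$ large. Let $g_t$ collect the terms $F_j$ in (7)–(8), and let $e_t$ collect the terms $A_{j,\bar u}$, both divided by $C_5$. Then $g_t\in\mathcal K$ and $|e_t|\le1$. Since $|A_{j,u}|\le|u|$,
$$\int P|e_t|\,dB\lesssim\int\|u_t\|\,d\tilde\Lambda\lesssim\sqrt{x/n}.$$

In both cases, Lemma 3.1 and (6) show that, with total probability at least $1-9e^{-x}$,
$$|\hat\theta-\theta|\lesssim\sqrt{(1+x)/n}+\eta\sqrt{H/n}+H/n.$$
Since $x$ is arbitrary, (1) follows after enlarging the constant. ∎

Both lower bounds rest on the next lemma. In it, $\theta=P(T>\tau/2)$ and $\Lambda(t)=L\min(1,3t/\tau)$.

### Lemma 4.1

*Let $\mathcal R$ be a class of functions into $[0,1]$, and let $z_0,\dots,z_m$ be distinct points, with $0\le m\le n$. Suppose there are numbers $c_0,\dots,c_m$ and $\gamma$ such that, for each $s\in\{-1,1\}^m$, some $r^s\in\operatorname{conv}\mathcal R$ satisfies*
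$$r^s(z_0)=c_0,\qquad r^s(z_j)=c_j+\gamma s_j\quad(1\le j\le m).$$
*Consider the distributions supported on these points that have censoring hazard $r_t\,d\Lambda$ with $r_t\in\mathcal R$, and that satisfy $P(T=\tau|Z)\ge1/4$ and $P(Z\ne z_0)\le m/n$. Over these distributions, every rule $\hat y\in\{-1,1\}$ has*
$$\sup_P|2\theta-1|\,P\{\hat y\ne\operatorname{sign}(2\theta-1)\}\gtrsim\frac1{\sqrt n}+\frac{m|\gamma|}{n\log^2n}.$$
*The implied constant depends only on $L$. If every $r^s$ belongs to $\mathcal R$, then paths $r_t$ that are constant in $t$ suffice.*

### Proof of Lemma 4.1

We may take $\gamma\ge0$. Throughout, $T\in\{\tau/2,\tau\}$. The term $n^{-1/2}$ follows from the usual two-point argument, with $Z\equiv z_0$ and $P(T=\tau)=1/2\pm1/(8\sqrt n)$. We may therefore assume that $n\ge32$, $m\ge1$ and $\gamma>0$.

*Step 1: changing risks imitate mixtures.* Write $r^s=\sum_l\alpha_lr^l$ as a finite convex combination of members of $\mathcal R$. Cut $[0,\tau/3]$ into $Q$ equal intervals. On each, independently, set $r_t=r^l$ with probability $\alpha_l$. For a fixed law of $(Z,T)$, the likelihood depends on this path only through
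$$\prod_{i:\delta_i=0}r_{U_i}(Z_i)\,\exp\left\{-\sum_i\int_0^{U_i}r_t(Z_i)\,d\Lambda(t)\right\}.$$
As $Q\to\infty$, distinct censoring times eventually fall in distinct intervals, and the integrals converge in probability to $r^s(Z_i)\Lambda(U_i)$. The averaged likelihood thus converges almost everywhere to the likelihood under the hazard $r^sd\Lambda$. By Scheffé's lemma, the laws of the sample converge in total variation. Since $\theta$ is unchanged, it suffices to prove the bound for the hazards $r^sd\Lambda$.

*Step 2: two priors.* Fix $j\ge1$. For $s=\pm1$, let $w_s=e^{L(c_j+\gamma s)}$. Let $Q_{s,\mu}$ be the law of $(U,\delta)$ when the censoring hazard is $(c_j+\gamma s)d\Lambda$ and $P(T=\tau)=\mu$. Let $\pi_j$ be the signed measure with mass $sw_s$ at $(s,3/4)$ and mass $-sw_s$ at $(s,1/4)$.

All censoring occurs before $\tau/2$, so $w_s(Q_{s,3/4}-Q_{s,1/4})$ does not depend on $s$. Consequently,
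$$\int d\pi_j=0,\qquad\int Q_{s,\mu}\,d\pi_j=0,\qquad\int(\mu-\tfrac12)\,d\pi_j\ge L\gamma,\qquad\|\pi_j\|\le4e^L,\tag{9}$$
where $\|\cdot\|$ now denotes the total variation norm.

Let $k=\lceil\log_2(16n)\rceil$. The Markov brothers' inequality states that $|q'(0)|\le2k^2\max_{[0,1]}|q|$ for polynomials $q$ of degree at most $k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,1]$ such that
$$\|\nu\|\le2k^2,\qquad\int p\,d\nu=1,\qquad\int p^i\,d\nu=0\quad(2\le i\le k).$$

Under the prior $\Pi_+$, draw the triples $(p_j,s_j,\mu_j)$ independently from the normalized positive parts of $\nu\otimes\pi_j$. Under $\Pi_-$, use the negative parts. The map $\mu\mapsto1-\mu$ exchanges the two priors. By (9), the mean of $p_j(\mu_j-1/2)$ is at least
$$\gamma_0=\frac{L\gamma}{8k^2e^L}$$
under $\Pi_+$, and at most $-\gamma_0$ under $\Pi_-$.

Give $z_0$ probability $1/S$ and $z_j$ probability $p_j/(8nS)$, where $S=1+\sum_jp_j/(8n)\le9/8$. Let $P(T=\tau|z_0)=1/2$ and $P(T=\tau|z_j)=\mu_j$, and use the hazard $r^sd\Lambda$. Then
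$$\theta-\frac12=\frac1{8nS}\sum_jp_j\left(\mu_j-\frac12\right).$$
If $m\gamma_0^2<4$, then $m\gamma_0/n\le2n^{-1/2}$ and there is nothing left to prove. Otherwise, Chebyshev's inequality gives
$$\Pi_\pm\left\{\pm(\theta-\tfrac12)\ge\frac{m\gamma_0}{18n}\right\}\ge\frac{15}{16}.\tag{10}$$

*Step 3: the priors cannot be distinguished.* Draw a Poisson number of observations with mean $2nS$. With probability at least $1-2/n\ge15/16$ there are at least $n$ of them, and then $\hat y$ can be applied to $n$ chosen at random.

The lists of observations at different points are independent. The list at $z_0$ has the same law under both priors. Given the parameters, the list at $z_j$ has law
$$\sum_{N\ge0}e^{-p_j/4}\frac{(p_j/4)^N}{N!}\,Q_{s_j,\mu_j}^{\otimes N}.$$
Integrate this against $\nu\otimes\pi_j$. The terms $N=0$ and $N=1$ vanish by (9). In the remaining terms, expand $e^{-p_j/4}$. All powers $p_j^i$ with $2\le i\le k$ vanish, and what is left has norm at most
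$$\|\nu\otimes\pi_j\|\sum_{i>k}\frac{2^{-i}}{i!}\le\|\nu\otimes\pi_j\|\,2^{-k-1}.$$
The two mixture laws of the whole data set are therefore within total variation distance $m2^{-k-1}\le1/32$.

Choose one of the two priors at random. The probability that $\hat y$ misses the sign of the chosen prior while the event in (10) holds is at least $1/2-1/64-1/16-1/16>1/4$. This proves the lemma. ∎

### Proof of Theorem 3.2(ii)

Taking $\hat y=\operatorname{sign}(2\hat\theta-1)$ shows that half of the lower bound in Lemma 4.1 applies to $\sup_PE|\hat\theta-\theta|$. We apply the lemma with $z_0=0$ and
$$\mathcal R=\{e^{\beta'z}:-R\le\beta'z\le0\text{ on }\mathcal Z\}.$$
We give two choices of $\mathcal Z$ and use whichever yields the larger bound.

First let $z_1,\dots,z_d$ be the unit vectors. Taking $\beta_j\in\{-R,0\}$ gives $m=d$ and $\gamma=(1-e^{-R})/2$, with constant coefficients. This yields the terms $n^{-1/2}$ and $d/(n\log^2n)$ for every $\eta$.

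For the middle term, let $k=\lceil2/a\rceil$ and $m_0=\lfloor n\eta^2/(LR^2)\rfloor\le n$. If $d<4k^2$ or $m_0<d$, the middle term is dominated by the other two. Otherwise set
$$p=\lfloor d/2\rfloor,\qquad q=\lfloor(m_0/p)^{1/k}\rfloor,\qquad m=pq^k.$$
Then $2^{-k}m_0\le m\le m_0$. Also $q\le\sqrt d$, so $p+kq\le d$.

For each index $i=(i_0,\dots,i_k)\in\{1,\dots,p\}\times\{1,\dots,q\}^k$, form a point of $\{0,1\}^d$ by concatenating the indicator vectors of $i_0,\dots,i_k$ and padding with zeros. Let $\mathcal Z$ consist of these $m$ points and the origin. The class $\mathcal R$ contains every function that equals $1$ at the origin and equals $\prod_{l=0}^k\varphi_l(i_l)$ at $i$, where each $\varphi_l$ takes values in $[e^{-R/(k+1)},1]$.

Let $\alpha$ and $\alpha_1$ be the midpoint and half-length of that interval. For arbitrary sign functions $\chi_l$, take $\varphi_l=\alpha+\alpha_1s_l\chi_l$. Average the product over all sign vectors $(s_0,\dots,s_k)$ with $\prod_ls_l=1$. All mixed terms cancel, so $\operatorname{conv}\mathcal R$ contains
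$$i\mapsto\alpha^{k+1}+\alpha_1^{k+1}\prod_{l=0}^k\chi_l(i_l).\tag{11}$$

We now use the argument behind the mixed-norm inequality of Littlewood (1930). Khintchine's inequality states that $E|\sum y_i\zeta_i|\ge(\sum y_i^2/2)^{1/2}$ (Szarek, 1976). Choose $\chi_1,\dots,\chi_k$ at random and then choose $\chi_0$ optimally. Applying Khintchine's inequality $k$ times, with Jensen's inequality for the Euclidean norm in between, shows that every array $y$ satisfies
$$\max_\chi\sum_iy_i\prod_l\chi_l(i_l)\ge2^{-k/2}\sum_{i_0}\Big(\sum_{i_1,\dots,i_k}y_i^2\Big)^{1/2}\ge(2q)^{-k/2}\sum_i|y_i|.$$
By separation, the convex hull of the products $\prod_l\chi_l$ contains the centered cube of half-width $(2q)^{-k/2}$. By (11), Lemma 4.1 applies with $\gamma=\alpha_1^{k+1}(2q)^{-k/2}$, and
$$m\gamma\gtrsim\sqrt{mp}\gtrsim\eta\sqrt{nd}.$$

The distributions in that lemma satisfy (C1), (C2) and (C4). They satisfy (C3) with $\bar\beta=0$, because
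$$\int\operatorname{Var}(\beta_t'Z)\,d\Lambda\le LR^2P(Z\ne0)\le LR^2m/n\le\eta^2.\qquad∎$$

### Proof of Corollary 3.3

The excess risk is at most $2\max_f|\hat\theta_f-\theta_f|$, so the upper bound follows from (1) and a union bound. For the two stated losses, the expected excess risk is exactly the quantity in Lemma 4.1. The preceding proof therefore gives the lower bound. ∎

### Proof of Theorem 3.4

Write $D_n=D_n(\mathcal R)$. For the lower bound, take a cube on $m\ge2$ points. Use one point as $z_0$ and apply Lemma 4.1 to the other $m-1$. Cubes with $m\le1$ are covered by the term $n^{-1/2}$.

For the upper bound, take $K=e^{-L}$. By (C5), products of two members of $\mathcal K$ lie in $\kappa\mathcal K$. Also $\int_0^tr_s\,d\Lambda\in L\mathcal K$. Hence
$$\frac{dw}{d\Lambda}(t)=r_t\exp\left(\int_0^tr_s\,d\Lambda\right)\in e^{\kappa L}\mathcal K.$$
Lemma 3.1 applies with $B=e^{\kappa L}\Lambda$ and $e_t=0$. Since $\log^4n/n\lesssim n^{-1/2}$, it remains to prove
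$$\Omega_n(\mathcal K)\lesssim(1+D_n)\log^4n.\tag{12}$$

Fix points $z_1,\dots,z_m$ with $m\le n$. A set in $\mathbb R^m$ *$\gamma$-shatters* some coordinates if, for suitable levels, it realizes every pattern of being above or below those levels by at least $\gamma$. We use the following bound (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). If a subset of $[0,1]^m$ shatters at most $v\ge1$ coordinates at scale $\gamma/4$, where $\gamma\le1$, then it has a uniform $\gamma$-cover of log-cardinality $\lesssim v\log^2(em/\gamma)$.

By separation, a convex set that $\gamma$-shatters some coordinates contains a cube of half-width $\gamma$ in its projection onto them. So $\operatorname{conv}\mathcal R$ can $\gamma$-shatter at most $D_n/\gamma$ of our points. Since $0\in\mathcal R$, the restriction of $\mathcal K$ lies in the closure of $\operatorname{conv}\mathcal R-\operatorname{conv}\mathcal R$. Put $\gamma_l=2^{-l}$ and $l_1=\lceil\log_2n\rceil$. For $1\le l\le l_1$, it follows that $\mathcal K$ has a uniform $\gamma_l$-cover on our points with log-cardinality $\lesssim(1+D_n/\gamma_l)\log^2n$.

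Given $g\in\mathcal K$, let $g_l$ be its approximation in the $l$th cover. Set $\varphi_0=0$ and $\varphi_l=(|g_l|-\gamma_l)_+$. Then $(|g|-2\gamma_l)_+\le\varphi_l\le|g|$. The increments $\psi_l=\varphi_l-\varphi_{l-1}$ thus satisfy $|\psi_l|\le\min(|g|,4\gamma_l)$, and so $\psi_l^2\le4\gamma_l|g|$. With $c=K/12$,
$$\sum_i(\zeta_i-c)|g(z_i)|\le2+\sum_{l=1}^{l_1}\sum_i\left\{\zeta_i\psi_l(z_i)-\frac{c\,\psi_l(z_i)^2}{4l_1\gamma_l}\right\}.$$

For $\lambda>0$ and a fixed vector $\psi$, we have $E\exp\{2\lambda\sum_i(\zeta_i\psi_i-\lambda\psi_i^2)\}\le1$. The expected maximum of $\sum_i(\zeta_i\psi_i-\lambda\psi_i^2)$ over $Q$ vectors is therefore at most $(\log Q)/(2\lambda)$. Level $l$ thus contributes $\lesssim l_1(\gamma_l+D_n)\log^2n$. Summing over $l$ proves (12). ∎
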